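\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}

\title{Near-Optimal Combinatorial Procurement Auctions\\ in Well-Connected Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies procurement over a social network, where suppliers must be persuaded to invite their competitors and the requester can do each task herself at a reserve cost. We show that the social cost of truthful, deficit-free procurement can be controlled by the \emph{reliability} of the network, however deep the network is. The reliability of a supplier is the probability that, in a random order of all suppliers, those before her connect her to the requester. For every $\alpha\ge1$ and arbitrary combinatorial costs, we give a deterministic mechanism that is individually rational, incentive compatible and weakly budget balanced on every network. Its social cost is at most $\alpha$ times the optimum over the suppliers of reliability at least $1/\alpha$. With $n$ suppliers, this gives the ratio $O(n^{O(1/k)})$ against every $k$-connected subnetwork that contains the requester, and $1+o(1)$ when $k=\omega(\log n)$.

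That mechanism may need exponential time, so we also give two polynomial-time mechanisms. For homogeneous goods with public capacities and linear costs, the first is no worse, in both social cost and expense, than VCG run among all suppliers whom no single other supplier can hide. For $m$ heterogeneous goods and a known pool of single-minded suppliers with public bundles, the second has ratio $\ln m+O(\alpha)$ against the suppliers of reliability at least $1/\alpha$. Its guarantees hold in expectation, after a sampling step that succeeds with high probability.
\end{abstract}

\section{Introduction}

An auction can only choose among the people who have heard of it. Diffusion auctions enlarge the market by asking every participant to pass the announcement on to her friends. Since these friends are potential rivals, the mechanism has to make up for whatever she loses by inviting them, and the organizer has to be able to afford this.

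For one item, Li \textit{et al.} \cite{li17} observed that the network version of VCG can run a large deficit, and proposed the deficit-free mechanism IDM. Full efficiency is incompatible with truthfulness, individual rationality and budget balance \cite{taka}. Several items have proved much harder. The first multi-unit mechanisms \cite{zhao18,kawa} turned out to be manipulable \cite{taka,ghl}. Later ones regain truthfulness by keeping competition local \cite{ldm,mudan}, or by enforcing monotonicity in invitations \cite{guo25}. Their efficiency guarantees are limited. For example, with $m$ units MUDAN secures a $1/m$ fraction of the optimum over the buyers it explores \cite{mudan}. Randomized mechanisms with an additive efficiency loss appear in \cite{pdm}.

Guo, Hao and Li \cite{ghl} introduced combinatorial procurement in networks. Their mechanisms RAN-HM and RAN-HT, for homogeneous and heterogeneous goods, buy from one distance layer at a time. If a neighbour of the requester can do everything at just below the reserve cost, they never buy from the second layer, however cheap and well connected it is. On the other hand, the simulations in \cite{ghl} indicate that the overpayment of VCG fades as the network becomes denser. This suggests the question we address. \emph{Can one mechanism be truthful and deficit-free on all networks, and still compete with the optimum of every well-connected part of the market?} Plain VCG fails as soon as one long path hangs off that part. Running VCG on the well-connected part alone also fails, because suppliers can push their rivals out of it.

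We answer the question positively. Let $N_\alpha$ be the set of suppliers of reliability at least $1/\alpha$.

\begin{enumerate}
\item \textbf{Arbitrary costs.} The deterministic mechanism R-VCG is individually rational, incentive compatible and weakly budget balanced. Its social cost is at most $\alpha$ times the optimum over $N_\alpha$ (Theorems \ref{t:ic}--\ref{t:cost}). Against $k$-connected subnetworks that contain the requester, the ratio is $O(1)$ for $k=\Omega(\log n)$ and $1+o(1)$ for $k=\omega(\log n)$, whatever their depth and whatever is attached to them (Corollary \ref{c:conn}). Like VCG, the mechanism solves an exact optimization problem.
\item \textbf{Homogeneous goods.} With public capacities and linear costs, two disjoint paths to a supplier suffice, and nothing is lost. A deterministic polynomial-time mechanism with the same three properties has social cost and expense no larger than those of VCG among all suppliers whom no hired supplier can hide (Theorems \ref{t:hm} and \ref{t:hmcost}).
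\item \textbf{Heterogeneous goods.} For a known pool of single-minded suppliers with public bundles, a polynomial-time mechanism has the three properties in expectation and ratio $\ln m+8\alpha+4$ against $N_\alpha$. It relies on a sampling step that fails with probability at most $2^{-n}$ (Corollary \ref{c:ht}). For $\alpha=o(\log m)$ the leading term matches the hardness of set cover, which holds without any incentive constraints.
\end{enumerate}

The main new idea is to value each supplier's work at a fraction of its reserve cost, chosen so that the total influence of all suppliers on that fraction is bounded. Reliability gives the largest such fraction. The identity behind this is a case of the Hart--Mas-Colell potential for the Shapley value \cite{hmc}. Gu \textit{et al.} \cite{fair} used Shapley values and random orders in diffusion auctions, with fairness as their goal. We also build on weighted VCG payments \cite{roberts,li17}, on the fact that VCG does not overpay a submodular buyer's value when there is no network (see \cite{deng}), and on a vertex-sampling theorem \cite{sampling}. Our homogeneous mechanism combines the priority that IDM gives to inviters with Ausubel's clinching \cite{ausubel}. The heterogeneous one uses the rounding framework of \cite{cv,ls}, with a concave objective in the spirit of \cite{dry}.

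Section 2 gives the model and Section 3 develops reliability. Sections 4, 5 and 6 present the three mechanisms.

\section{Networked Reverse Auction Model}

A requester $p$ has a set $T$ of $m$ tasks. She can do task $\tau$ herself at a known reserve cost $v_\tau\ge0$, and we write $V=\sum_\tau v_\tau$. Each supplier $i\in N=\{1,\dots,n\}$ has a private type $(c_i,r_i)$. Here $c_i:2^T\to[0,\infty]$ is her cost function, with $c_i(\emptyset)=0$, and $r_i$ is the set of suppliers she can invite. She may report any cost function and any subset of $r_i$. As in \cite{ghl}, she cannot invent edges or identities.

The requester's own contacts and the reported invitations form a directed graph $G$. Only suppliers \emph{reachable} from $p$ take part. Let $G-i$ be $G$ with all edges at $i$ removed. This graph does not depend on $i$'s report. Let $\mathcal D_i$ be the set of suppliers other than $i$ who are reachable in $G$ but not in $G-i$. We say that $i$ \emph{dominates} them. Note that $j\in\mathcal D_i$ implies $\mathcal D_j\subsetneq\mathcal D_i$.

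A mechanism gives each reachable supplier a bundle $\pi_i\subseteq T$ and a payment $x_i$, so her utility is $x_i-c_i(\pi_i)$. Bundles may overlap, and the requester does the tasks that are in no bundle. If these tasks have total reserve cost $v_0(\pi)$, the \emph{social cost} is
\[
\SC(\pi)=\sum_i c_i(\pi_i)+v_0(\pi),
\]
and the requester's \emph{expense} is $\sum_i x_i+v_0(\pi)$. For $U\subseteq N$, let $\OPT(U)$ be the least social cost of an allocation that uses only suppliers in $U$.

\begin{definition}
A mechanism is \textbf{individually rational} (IR) if a truthful supplier never has negative utility. It is \textbf{incentive compatible} (IC) if reporting $(c_i,r_i)$ maximizes $i$'s utility whatever the others report. It is \textbf{weakly budget balanced} (WBB) if the expense never exceeds $V$.
\end{definition}

This form of WBB implies the one in \cite{ghl}, which bounds only the payments. For a randomized mechanism, the properties hold \emph{in expectation} if they hold for expected utilities and expected expense.

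\section{VCG and Network Reliability}

\subsection{Credit Rules}

VCG pays a supplier for the savings that would vanish without her. On a path, the savings produced by the last supplier are therefore paid out once for every member of the path. We will count supplier $j$'s work at only a fraction $\psi_j$ of its reserve cost, and measure how often this fraction is paid out.

\begin{definition}
A \textbf{credit rule} assigns a number $\psi_j(G)\in[0,1]$ to each supplier $j$ in each graph $G$. The number depends only on the reachable part of $G$, is zero if $j$ is unreachable, and does not decrease when edges are added. The rule has \textbf{load} at most $\alpha$ if
\begin{equation}\label{e:load}
\sum_{i\in N}\bigl(\psi_j(G)-\psi_j(G-i)\bigr)\le\alpha\qquad\text{for all }G\text{ and }j.
\end{equation}
\end{definition}

The sum includes the term $i=j$, which equals $\psi_j(G)$.

\subsection{Reliability}

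\begin{definition}
Order $N$ uniformly at random. The \textbf{reliability} $R_j(G)$ is the probability that $G$ has a path from $p$ to $j$ all of whose intermediate suppliers precede $j$. We write $N_\alpha=\{j:R_j(G)\ge1/\alpha\}$.
\end{definition}

Let $\theta_j(q)$ be the probability that $j$ is reached when every other supplier independently forwards the announcement with probability $q$. Generating the order from independent uniform labels and conditioning on $j$'s label gives
\begin{equation}\label{e:int}
R_j(G)=\int_0^1\theta_j(q)\,dq .
\end{equation}

\begin{lemma}\label{l:id}
If $j$ is reachable, then $\sum_{i\in N}\bigl(R_j(G)-R_j(G-i)\bigr)=1$.
\end{lemma}
\begin{proof}
Condition on the last supplier in the order. If it is $j$, the required path exists. If it is $i\ne j$, the path exists in $G$ exactly when it exists in $G-i$. The latter event depends only on the relative order of the suppliers other than $i$. Hence $nR_j(G)=1+\sum_{i\ne j}R_j(G-i)$. Finally, $R_j(G-j)=0$.
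\end{proof}

\begin{lemma}\label{l:max}
The credit rule $\psi^\alpha_j=\min\{1,\alpha R_j\}$ has load at most $\alpha$. Every credit rule $\psi$ of load at most $\alpha$ satisfies $\psi_j(G)\le\psi^\alpha_j(G)$ for all $G$ and $j$.
\end{lemma}
\begin{proof}
Truncating at $1$ does not increase differences, so the first claim follows from Lemma \ref{l:id}. For the second, we show $\psi_j\le\alpha R_j$ by induction on the size of the set $A$ of reachable suppliers. The claim is trivial for $j\notin A$. For $j\in A$, the terms with $i\notin A$ vanish in \eqref{e:load} and in Lemma \ref{l:id}. Therefore
\[
|A|\,\psi_j(G)\le\alpha+\sum_{i\in A}\psi_j(G-i)\le\alpha\Bigl(1+\sum_{i\in A}R_j(G-i)\Bigr)=\alpha|A|\,R_j(G).\qedhere
\]
\end{proof}

\begin{example}\label{x:layers}
Place $d$ layers of $k$ suppliers between $p$ and $j$, with all edges from each layer to the next. By \eqref{e:int},
\[
R_j=\int_0^1\bigl(1-(1-q)^k\bigr)^d\,dq=\prod_{t=1}^d\frac{tk}{tk+1}\ge(ed)^{-1/k}.
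\]
On a path ($k=1$), reliability is the reciprocal of the distance. For $k=20$ and $d=1000$, load $1.5$ is enough to give $j$ full credit. In contrast, a rule that gives full credit to non-neighbours of $p$ with $k$ disjoint paths, and no credit to the other non-neighbours, has load $kd+1$ here.
\end{example}

\subsection{Connectivity Implies Reliability}

A \emph{$k$-connected subnetwork} is a $k$-vertex-connected undirected graph $H$, formed by $p$ and some suppliers, whose edges are present in $G$ in both directions. For an edge at $p$, only the direction leaving $p$ is required.

We use the following result of Censor-Hillel \textit{et al.} \cite{sampling}. There is a constant $C_0\ge1$ such that, if each vertex of a $k$-vertex-connected graph on $\nu$ vertices is kept independently with probability $q$, and $kq^2\ge C_0\ln\nu$, then the kept vertices induce a connected graph with probability at least $1-1/\nu$.

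\begin{theorem}\label{t:conn}
There is an absolute constant $C$ such that every supplier $j$ in a $k$-connected subnetwork on $\nu$ vertices satisfies
\[
R_j(G)\ge1-C\sqrt{(\ln\nu)/k}\qquad\text{and}\qquad R_j(G)\ge\nu^{-C/k}/C .
\]
\end{theorem}
\begin{proof}
Since $\theta_j$ is nondecreasing, \eqref{e:int} gives $R_j\ge(1-q)\theta_j(q)$ for every $q$.

Suppose $kq^2\ge C_0\ln\nu$, and sample the vertices of the subnetwork $H$. A fixed vertex has no kept neighbour with probability at most $\exp(-qk)\le1/\nu$. So with probability at least $1-3/\nu$, the kept vertices are connected and include a neighbour of $p$ and a neighbour of $j$. Then some path from $p$ to $j$ has all its intermediate vertices kept. Thus $\theta_j(q)\ge1-3/\nu$.

For the first bound take $q=\sqrt{C_0(\ln\nu)/k}$. If $q>1$ the bound is trivial. Otherwise $R_j\ge1-q-3/\nu$, which suffices because $\nu>k$.

For the second bound, replace each vertex of $H$ by a clique of $t$ copies and each edge by a complete bipartite graph. The new graph has $\nu t$ vertices. It is $kt$-connected, because deleting fewer than $kt$ vertices empties fewer than $k$ cliques. Take $t=\lceil C_1(1+(\ln\nu)/k)\rceil$, with the constant $C_1$ so large that $kt/4\ge C_0\ln(\nu t)$ and $\nu t\ge6$. Keep each copy with probability $1/2$. By the argument above, with probability at least $1/2$ a fixed copy of $p$ is joined to a fixed copy of $j$ through kept copies. Each original vertex has a kept copy independently with probability $1-2^{-t}$. Projecting the path to $H$ gives $\theta_j(1-2^{-t})\ge1/2$, so $R_j\ge2^{-t-1}$.
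\end{proof}

\section{Networked Procurement Auction for Arbitrary Costs}

\subsection{Mechanism Characterization}

Fix $\alpha\ge1$ and a credit rule $\psi$. The credited value of an allocation is
\[
F_G(\pi)=\sum_{\tau\in T}v_\tau\max\{\psi_j(G):\tau\in\pi_j\},
\]
where an empty maximum is $0$. Define
\begin{equation}\label{e:W}
W(G)=\max_\pi\Bigl\{\frac1\alpha F_G(\pi)-\sum_jc_j(\pi_j)\Bigr\},
\end{equation}
where $\pi$ ranges over allocations to the suppliers reachable in $G$. We call Alg.~\ref{a:rvcg} with $\psi=\psi^\alpha$ the mechanism R-VCG.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\alpha$, a credit rule $\psi$, the reported graph $G$ and costs}
\Output{$\pi$, $x$}
$\pi\leftarrow$ an allocation attaining $W(G)$\;
\lFor{each reachable $i$}{$x_i\leftarrow c_i(\pi_i)+W(G)-W(G-i)$}
\caption{VCG with Credits}\label{a:rvcg}
\end{algorithm}

\begin{example}
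There is one task, with reserve cost $1$. The requester has $k$ friends who cannot do it. Each of them invites $j$, whose cost is $0$. With $\alpha=1+1/k$, supplier $j$ has credit $1$, and removing one friend lowers it to $1-1/k^2$. R-VCG hires $j$ for $k/(k+1)$ and pays each friend $1/(k(k+1))$. The total is exactly $1$. Every friend strictly gains by inviting $j$, even though for $k\ge2$ none of them dominates her.
\end{example}

\begin{theorem}\label{t:ic}
For every credit rule, Alg.~\ref{a:rvcg} is individually rational and incentive compatible.
\end{theorem}
\begin{proof}
Fix the reports of the others. Let $G$ and $W$ refer to the profile in which $i$ is truthful. Her utility is then $W(G)-W(G-i)$. This is nonnegative, because every allocation available in $G-i$ is available in $G$, with credits at least as large.

Another report produces a graph $G'\subseteq G$ with $G'-i=G-i$, and an allocation $\pi'$. With $c_i$ denoting her true cost function, her utility becomes
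\[
\frac1\alpha F_{G'}(\pi')-\sum_jc_j(\pi'_j)-W(G-i).
\]
Since $F_{G'}(\pi')\le F_G(\pi')$ and $\pi'$ is available in $G$, this is at most $W(G)-W(G-i)$.
\end{proof}

\begin{theorem}\label{t:wbb}
Alg.~\ref{a:rvcg} is weakly budget balanced on all inputs if and only if $\psi$ has load at most $\alpha$. In particular, R-VCG is weakly budget balanced.
\end{theorem}
\begin{proof}
Suppose the load is at most $\alpha$, and let $\pi$ be the chosen allocation. Emptying the bundles of the suppliers unreachable in $G-i$ does not change $F_{G-i}$ and does not raise any cost. Hence $W(G-i)\ge F_{G-i}(\pi)/\alpha-\sum_{j\ne i}c_j(\pi_j)$, and so
\[
x_i\le\frac1\alpha\bigl(F_G(\pi)-F_{G-i}(\pi)\bigr).
\]
Attribute each outsourced task to one supplier who has the largest credit in $G$ among those doing it. Let $w_j$ be the total reserve cost attributed to $j$. Then $F_G(\pi)=\sum_jw_j\psi_j(G)$ and $F_{G-i}(\pi)\ge\sum_jw_j\psi_j(G-i)$. Therefore
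\[
\sum_ix_i\le\frac1\alpha\sum_jw_j\sum_i\bigl(\psi_j(G)-\psi_j(G-i)\bigr)\le\sum_jw_j=V-v_0(\pi).
\]

Conversely, take one task of reserve cost $1$, which $j$ can do at cost $0$ and nobody else can do. The payments sum to the left side of \eqref{e:load} divided by $\alpha$.
\end{proof}

\begin{theorem}\label{t:cost}
On every network and for all cost functions, the social cost of R-VCG is at most $\alpha\cdot\OPT(N_\alpha)$.
\end{theorem}
\begin{proof}
Credits are at most $1$, so the chosen allocation has $v_0(\pi)\le V-F_G(\pi)$. Let $\pi^*$ attain $\OPT(N_\alpha)$. Its suppliers have credit $1$, so $v_0(\pi^*)=V-F_G(\pi^*)$. Since $\pi$ attains \eqref{e:W},
\[
\SC(\pi)\le\alpha\sum_jc_j(\pi_j)+V-F_G(\pi)\le\alpha\sum_jc_j(\pi^*_j)+V-F_G(\pi^*)\le\alpha\,\SC(\pi^*).\qedhere
\]
\end{proof}

Combining this with Theorem \ref{t:conn} gives our main conclusion.

\begin{corollary}\label{c:conn}
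For all $n\ge2$ and $k\ge1$ there is a deterministic mechanism for arbitrary cost functions that is IR, IC and WBB on every network, and whose social cost on networks with at most $n$ suppliers is at most $\alpha$ times the optimum over any $k$-connected subnetwork. Here $\alpha=O(n^{C/k})$. If $k$ exceeds a sufficiently large multiple of $\ln n$, then $\alpha=1+O(\sqrt{(\ln n)/k})$.
\end{corollary}

\subsection{Why the Ratio Is Needed}

By Lemma \ref{l:max} and Theorem \ref{t:wbb}, no budget-balanced version of Alg.~\ref{a:rvcg} gives full credit to a supplier outside $N_\alpha$, on any network. For general mechanisms, paths show that the dependence on $\alpha$ is unavoidable.

\begin{theorem}\label{t:lb}
Let $\alpha$ be a positive integer. Suppose an IR, IC and WBB mechanism for one task always has social cost at most $\beta\cdot\OPT(N_\alpha)$. If these requirements hold in expectation, then $\beta\ge\alpha/2$. If the mechanism is deterministic, then $\beta\ge\alpha$.
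\end{theorem}
\begin{proof}
Take reserve cost $1$ and the path $p\to1\to\dots\to\alpha$. Supplier $\alpha$ has cost $0$ and the others have cost $1$. All of them belong to $N_\alpha$. Let $x_i$ be the expected payments on this input.

Suppose instead that $i$ has cost $c$ and invites nobody, and let $\eta(c)$ be her probability of being hired. Not hiring her costs at least $1$, so $\eta(c)\ge1-\beta c$. By IC, her utility $u(c)$ is convex with derivative $-\eta(c)$ almost everywhere. With IR this gives $u(c)\ge\int_c^{1/\beta}\eta$ for $c\le 1/\beta$. For $i=\alpha$ and $c=0$, we get $x_\alpha\ge1/(2\beta)$.

If $i<\alpha$ has any cost $c>0$ and invites $i+1$, the optimum is $0$, so she is never hired. By IC her payment is then $x_i$ for every such $c$, and $x_i\ge u(c)$. Letting $c\to0$ gives $x_i\ge1/(2\beta)$. Now WBB gives $\alpha/(2\beta)\le1$. A deterministic mechanism has $\eta(c)=1$ for $c<1/\beta$, which removes the factor $2$.
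\end{proof}

\section{Networked Procurement Auction for Homogeneous Goods}

In this section the $m$ tasks are identical, with reserve cost $\bar v$ each. Supplier $i$ has a public integer capacity $a_i$ and a private unit cost $c_i$, as in \cite{ghl}. The requester acts as a virtual supplier $\phi$ with capacity $m$ and unit cost $\bar v$, who dominates nobody and is dominated by nobody.

\subsection{Offer Elimination}

Split the capacity of $\phi$ and of each reachable supplier into unit \emph{offers}. Let $\Omega$ be the set of all offers, and let $O_j$ be the set of offers owned by members of $\mathcal D_j$. The mechanism E-HM (Alg.~\ref{a:hm}) discards expensive offers, but never discards an offer on account of suppliers whom its owner could have hidden. We write $\pi_i(b)$ for the number of $i$'s offers that survive when she bids $b$.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
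\Input{the reported graph $G$, capacities and unit costs}
\Output{$\pi$, $x$}
Sort the suppliers, including $\phi$, by decreasing cost, breaking ties in a fixed order\;
\For{each supplier $j$ in this order, and each offer of $j$}{
discard the offer if at least $m$ other undiscarded offers lie outside $O_j$\;}
Buy the surviving offers\;
\lFor{each reachable $i\ne\phi$}{$x_i\leftarrow\int_0^\infty\pi_i(\max\{b,c_i\})\,db$}
\caption{Offer Elimination for Homogeneous Goods (E-HM)}\label{a:hm}
\end{algorithm}

Put $\rho=|\Omega|-m$, and let $Q$ be the set of offers discarded so far. Then
\begin{equation}\label{e:rule}
\text{a scanned offer of $j$ is discarded}\iff|Q\cup O_j|<\rho .
\end{equation}
Suppose that $s_i$ undiscarded offers belong neither to $i$ nor to $\mathcal D_i$ when $i$'s turn begins. Then she keeps
\begin{equation}\label{e:keep}
\min\{a_i,(m-s_i)^+\}
\end{equation}
offers, where $z^+=\max\{z,0\}$. So each supplier can be processed in one step. Also, $\pi_i(b)$ can change only at the other bids and at $\bar v$. Hence E-HM runs in polynomial time.

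\begin{lemma}\label{l:value}
Exactly $m$ offers survive. The function $\pi_i(b)$ is nonincreasing and vanishes for $b>\bar v$.
\end{lemma}
\begin{proof}
At least $m$ offers always remain. Suppose more than $m$ survive, and choose a surviving offer whose owner $j$ has $|\mathcal D_j|$ smallest. No survivor lies in $O_j$, so this offer would have been discarded.

A lower bid only postpones $i$'s turn. The run up to her former turn is unchanged, and $s_i$ can only decrease afterwards. So \eqref{e:keep} is nonincreasing in $b$. If $b>\bar v$, all $m$ offers of $\phi$ are present at her turn, and she keeps nothing.
\end{proof}

The next lemma rules out the kind of manipulation that defeated the first multi-unit mechanisms.

\begin{lemma}\label{l:invite}
For every bid $b$, withholding invitations does not increase $\pi_i(b)$.
\end{lemma}
\begin{proof}
Let $G'$ arise from $G$ by deleting edges out of $i$, and use primes for the run on $G'$. Let $X\subseteq O_i$ be the offers of the suppliers who become unreachable. We count them as discarded from the start, so $X\subseteq Q'$. Then \eqref{e:rule} holds for $G'$ with $Q'$, $O'_j$ and the same $\rho$. For suppliers present in $G'$ we have
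\begin{equation}\label{e:incl}
O_j\subseteq O'_j\cup X\ \text{ for all }j,\qquad O'_j\subseteq O_i\ \text{ for }j\in\mathcal D_i\cup\{i\}.
\end{equation}

Follow the two runs side by side. If $|Q\cup O_i|\ge\rho$ when $i$'s turn begins, she keeps all her offers in $G$ and we are done. So assume $|Q\cup O_i|<\rho$ until then. We claim that until then
\begin{equation}\label{e:inv}
|Q\setminus O_i|\ge|Q'\setminus O_i| .
\end{equation}
This gives $|Q\cup O_i|\ge|Q'\cup O'_i|$ at her turn, and the lemma follows from \eqref{e:rule}.

Both sides of \eqref{e:inv} start at $0$. Suppose it first fails at an offer $o\notin O_i$ with owner $j$. Then $o$ is kept in $G$ and discarded in $G'$. Take $Q$ and $Q'$ just before this step, when \eqref{e:inv} is an equality. Then $|Q'\cup O_i|=|Q\cup O_i|<\rho$. By \eqref{e:rule} and \eqref{e:incl}, the run on $G'$ has discarded every offer of $O_i$ scanned so far. Hence
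\begin{equation}\label{e:inside}
Q\cap O_i\subseteq Q'.
\end{equation}

Let $B=\bigl(Q'\setminus(Q\cup O_i)\bigr)\cup\{o\}$. Every offer in $B$ has been scanned and kept in $G$. Among the members of $\mathcal D_j\cup\{j\}$ who own an offer in $B$, choose $\ell$ with $|\mathcal D_\ell|$ smallest. Then $O_\ell\cap B=\emptyset$. Also $|Q\cup O_\ell|\ge\rho$, because an offer of $\ell$ was kept in $G$.

Outside $O_i$, the sets $Q$ and $Q'$ have the same size, and every element of $Q'\cap O_\ell$ belongs to $Q$. So $Q'$ has at least as many elements as $Q$ outside $O_i\cup O_\ell$. Together with \eqref{e:inside}, this gives $|Q'\cup O_\ell|\ge|Q\cup O_\ell|\ge\rho$. But $O_\ell\subseteq O_j\subseteq O'_j\cup Q'$, so $|Q'\cup O'_j|\ge\rho$. Thus $o$ is kept in $G'$, a contradiction.
\end{proof}

\subsection{Mechanism Characterization}

\begin{theorem}\label{t:hm}
With public capacities and linear costs, E-HM is individually rational, incentive compatible and weakly budget balanced.
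\end{theorem}
\begin{proof}
Fix $i$'s invitations. If her cost is $c$ and she bids $b$, her utility is $(b-c)\pi_i(b)+\int_b^\infty\pi_i$. Since $\pi_i$ is nonincreasing, this is maximized at $b=c$, as in \cite{myerson}. The maximum is $\int_c^\infty\pi_i\ge0$. By Lemma \ref{l:invite}, it is largest when she invites everybody.

Let $\pi_\phi$ be the number of surviving offers of $\phi$. The expense equals
\begin{equation}\label{e:K}
\int_0^{\bar v}K(t)\,dt,\qquad\text{where }K(t)=\pi_\phi+\sum_{i\ne\phi}\pi_i(\max\{t,c_i\}).
\end{equation}
Lemma \ref{l:value} gives $K(t)\le m$, so the expense is at most $m\bar v$.
\end{proof}

\begin{theorem}\label{t:hmcost}
Let $U$ be any set of reachable suppliers, none of whom is dominated by a supplier hired by E-HM. Then E-HM has social cost at most $\OPT(U)$. Its expense is at most that of VCG with reserve cost $\bar v$, run as if the market consisted of $U$ and all its members were neighbours of $p$.
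\end{theorem}
\begin{proof}
Let $t\in(0,\bar v)$ differ from all costs. Let $A(t)$ be the number of offers from $U$ that cost less than $t$, and let $M(t)$ be the number of surviving offers that cost more than $t$. If $M(t)>0$, choose among the latter an offer whose owner $j$ has $|\mathcal D_j|$ smallest. When it was scanned, the other $M(t)-1$ such offers and all $A(t)$ cheap offers from $U$ were present and outside $O_j$. It was kept, so $M(t)-1+A(t)<m$. Thus $M(t)\le(m-A(t))^+$ in all cases. Integrating over $(0,\bar v)$ gives the social cost of E-HM on the left and $\OPT(U)$ on the right.

The expense of VCG is also given by \eqref{e:K}, with the efficient quantities in place of ours. Call its integrand $K^U$. We show that $K(t)\le K^U(t)$.

If $A(t)\le m$, a supplier in $U$ with $c_i<t$ still sells her whole capacity in VCG when she bids $t$. So $K^U(t)=m\ge K(t)$.

If $A(t)>m$, then
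\[
K^U(t)=\sum_{i\in U:\,c_i<t}\min\{a_i,(m-A(t)+a_i)^+\}.
\]
In this case $M(t)=0$, so only hired suppliers with $c_i<t$ contribute to $K(t)$. Such an $i$ dominates nobody in $U$. When she bids $t$, we therefore have $s_i\ge A(t)$ if $i\notin U$, and $s_i\ge A(t)-a_i$ if $i\in U$. By \eqref{e:keep}, she contributes nothing in the first case and at most her term of $K^U(t)$ in the second.
\end{proof}

We may always take $U$ to be the set of all undominated suppliers. It contains the neighbours of $p$ and every supplier with two internally disjoint paths from $p$. Taking only the neighbours shows that diffusion never hurts the requester.

\section{Networked Procurement Auction for Heterogeneous Goods}

Now supplier $j$ offers one public bundle $a_j\subseteq T$ at a private cost $c_j$, as in \cite{ghl}. Problem \eqref{e:W} then contains set cover, so we replace it by a linear program. Assume $m\ge2$, and put
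\[
L=\lceil\ln m\rceil,\qquad\gamma=1+1/L .
\]
Let $h$ be the piecewise linear function with $h(\ell)=2^{-\ell}$ for $\ell=0,\dots,L$ and $h(z)=0$ for $z\ge L+1$, whose breakpoints are integers. Extend its first piece to negative arguments. Then $g=1-h$ is concave and nondecreasing, $g(0)=0$, and $h(z)\ge\exp(-z)$ on $[0,L]$. Checking each piece shows that every supergradient $\sigma$ of $g$ at a point $z\ge0$ satisfies
\begin{equation}\label{e:sigma}
0\le\sigma\le\tfrac12,\qquad h(z)\le2\sigma,\qquad\sigma z\le(L+1)\sigma .
\end{equation}

For a vector $y\ge0$ indexed by the reachable suppliers, let $z_\tau=\sum_{j:\tau\in a_j}y_j$. The following lemma rounds $y$ by the method of Carr and Vempala \cite{cv}.

\begin{lemma}\label{l:round}
Given a rational $y\ge0$, one can construct in polynomial time a lottery that hires each $j$ with probability exactly $\min\{1,\gamma y_j\}$ and leaves each task $\tau$ uncovered with probability at most $h(z_\tau)$.
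\end{lemma}
\begin{proof}
For a set $S$ of suppliers, let $\overline T(S)$ be the set of tasks it leaves uncovered. We first show that, given weights $\lambda_j,\mu_\tau\ge0$, we can find in polynomial time a set $S$ with
\begin{equation}\label{e:oracle}
\sum_{j\in S}\lambda_j+\sum_{\tau\in\overline T(S)}\mu_\tau\le\gamma\,\lambda\cdot y+\sum_\tau\mu_\tau h(z_\tau).
\end{equation}
Call $\tau$ \emph{heavy} if $z_\tau\ge L$. For a heavy task let $\mu'_\tau=\min\{\lambda_j:\tau\in a_j\}$, which is at most $\lambda\cdot y/L$. For any other task let $\mu'_\tau=\mu_\tau$. Put each $j$ into $S_0$ independently with probability $\min\{1,y_j\}$. Task $\tau$ is then uncovered with probability at most $\exp(-z_\tau)$. Since $m\exp(-L)\le1$, the expectation of
\[
\sum_{j\in S_0}\lambda_j+\sum_{\tau\in\overline T(S_0)}\mu'_\tau
\]
is at most the right side of \eqref{e:oracle}. The method of conditional expectations finds a set $S_0$ whose value is at most this expectation. Adding a supplier of least weight for each uncovered heavy task gives $S$.

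Consider the system in $(\lambda,\mu)\ge0$ which requires, for every $S$, that the left side of \eqref{e:oracle} exceed the right side by at least $1$. It is infeasible, and the procedure above is a separation oracle for it. The ellipsoid method \cite{gls} therefore produces, in polynomial time, a family of sets whose constraints are already infeasible. By scaling, every $(\lambda,\mu)\ge0$ satisfies \eqref{e:oracle} for some set in this family. By the minimax theorem, some distribution on the family has $\Pr[j\in S]\le\gamma y_j$ for all $j$ and $\Pr[\tau\in\overline T(S)]\le h(z_\tau)$ for all $\tau$. Linear programming finds it. Its marginals are explicit, so we can raise each of them to $\min\{1,\gamma y_j\}$ by adding $j$ with an independent coin.
\end{proof}

Fix $\alpha\ge1$ and a rational-valued credit rule $\psi$ of load at most $\alpha$. For $s\in(0,1]$, let $z^G_{\tau,s}$ be the sum of $y_j$ over the suppliers with $\tau\in a_j$ and $\psi_j(G)\ge s$. Define
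\[
\Phi_G(y)=\sum_\tau v_\tau\int_0^1g(z^G_{\tau,s})\,ds,\qquad
\widehat W(G)=\max_{y\ge0}\Bigl\{\frac{\Phi_G(y)}{\alpha\gamma}-c\cdot y\Bigr\},
\]
\[
J_i(t)=\max_{y\ge0,\ y_i=t}\Bigl\{\frac{\Phi_G(y)}{\alpha\gamma}-\sum_{j\ne i}c_jy_j\Bigr\}.
\]
There are at most $n$ distinct credits, and $g$ is a minimum of $O(L)$ affine functions. So these are linear programs of polynomial size. Alg.~\ref{a:ht} therefore runs in polynomial time whenever $\psi$ can be computed in polynomial time.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\alpha$, a credit rule $\psi$, the reported graph $G$, bundles and costs}
\Output{the hired suppliers, $x$}
$y\leftarrow$ a vector attaining $\widehat W(G)$\;
\lFor{each reachable $i$}{$t_i\leftarrow\min\{y_i,1/\gamma\}$ and $x_i\leftarrow\gamma\bigl(J_i(t_i)-\widehat W(G-i)\bigr)$}
Hire each $i$ with probability $\gamma t_i$, using the lottery of Lemma \ref{l:round}\;
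\caption{Credit Auction for Heterogeneous Goods (R-HT)}\label{a:ht}
\end{algorithm}

\begin{theorem}\label{t:htic}
R-HT is individually rational and incentive compatible in expectation.
\end{theorem}
\begin{proof}
If $i$'s true cost is $c_i$, her expected utility under any report is
\[
\gamma\bigl(J_i(t_i)-c_it_i-\widehat W(G-i)\bigr),\qquad\text{with }t_i\in[0,1/\gamma].
\]
The last term does not depend on her report. The function $J_i$ is concave, does not depend on her bid, and does not decrease anywhere when she invites more suppliers. If she bids truthfully, $y_i$ maximizes $J_i(t)-c_it$ over $t\ge0$. By concavity, $t_i$ then maximizes it over $[0,1/\gamma]$. Hence bidding truthfully and inviting everybody is optimal. The resulting utility is at least $\gamma\bigl(J_i(0)-\widehat W(G-i)\bigr)\ge0$.
\end{proof}

\begin{theorem}\label{t:htwbb}
R-HT is weakly budget balanced in expectation.
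\end{theorem}
\begin{proof}
The function $J_i$ is nondecreasing, so
\[
J_i(t_i)\le J_i(y_i)=\frac{\Phi_G(y)}{\alpha\gamma}-\sum_{j\ne i}c_jy_j .
\]
Restricting $y$ to the suppliers reachable in $G-i$ shows that $\widehat W(G-i)\ge\Phi_{G-i}(y)/(\alpha\gamma)-\sum_{j\ne i}c_jy_j$. Thus $x_i\le\bigl(\Phi_G(y)-\Phi_{G-i}(y)\bigr)/\alpha$.

For each task $\tau$, add up the $y_j$ with $\tau\in a_j$ in order of decreasing $\psi_j(G)$. Let $w_{\tau,j}\ge0$ be the increase of $g$ when $y_j$ is added. By concavity, every subset $A$ of these suppliers satisfies $g\bigl(\sum_{j\in A}y_j\bigr)\ge\sum_{j\in A}w_{\tau,j}$, with equality when $A$ is a prefix of the order. Put $w_j=\sum_{\tau\in a_j}v_\tau w_{\tau,j}$. Integrating over $s$ gives
\[
\Phi_G(y)=\sum_jw_j\psi_j(G),\qquad\Phi_{G-i}(y)\ge\sum_jw_j\psi_j(G-i).
\]
By \eqref{e:load}, $\sum_ix_i\le\sum_jw_j=\sum_\tau v_\tau g(z_\tau)$. By Lemma \ref{l:round}, the requester's own expected cost is at most $\sum_\tau v_\tau h(z_\tau)$. The two bounds add up to $V$.
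\end{proof}

\begin{theorem}\label{t:htcost}
Let $U=\{j:\psi_j(G)=1\}$. The expected social cost of R-HT is at most $(\ln m+4\alpha+4)\,\OPT(U)$.
\end{theorem}
\begin{proof}
By the optimality conditions for $y$, there are supergradients $\sigma_{\tau,s}$ of $g$ at $z^G_{\tau,s}$, piecewise constant in $s$, such that the prices $P_{\tau,s}=v_\tau\sigma_{\tau,s}/(\alpha\gamma)$ satisfy
\begin{equation}\label{e:kkt}
\sum_{\tau\in a_j}\int_0^{\psi_j(G)}P_{\tau,s}\,ds\le c_j,\qquad\text{with equality if }y_j>0 .
\end{equation}
Let $P=\sum_\tau\int_0^1P_{\tau,s}\,ds$, and consider an allocation attaining $\OPT(U)$. By \eqref{e:kkt}, the tasks of a supplier $j$ hired in it contribute at most $c_j$ to $P$. By \eqref{e:sigma}, a task left to the requester contributes at most $v_\tau$. So $P\le\OPT(U)$.

Multiplying \eqref{e:kkt} by $y_j$, summing and using \eqref{e:sigma}, we obtain
\[
c\cdot y=\sum_\tau\int_0^1P_{\tau,s}\,z^G_{\tau,s}\,ds\le(L+1)P .
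\]
Since $z^G_{\tau,s}\le z_\tau$ and $h$ is nonincreasing, \eqref{e:sigma} also gives
\[
\sum_\tau v_\tau h(z_\tau)\le\sum_\tau v_\tau\int_0^1h(z^G_{\tau,s})\,ds\le2\alpha\gamma P .
\]
By Lemma \ref{l:round}, the expected social cost is at most $\gamma(L+1)P+2\alpha\gamma P$. Finally, $\gamma(L+1)\le L+3\le\ln m+4$ and $\gamma\le2$.
\end{proof}

It remains to find a credit rule that is easy to compute. For this we assume that the pool $N$ of possible suppliers is known in advance, although their types are not.

\begin{corollary}\label{c:ht}
Consider $m\ge2$ tasks and a known pool of $n$ single-minded suppliers with public bundles. For every $\alpha\ge1$, one can draw in polynomial time, before any report is made, a polynomial-time mechanism that is IR and IC in expectation. With probability at least $1-2^{-n}$ over this draw, the mechanism is also WBB in expectation on all inputs, and has expected social cost at most $(\ln m+8\alpha+4)\,\OPT(N_\alpha)$.
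\end{corollary}
\begin{proof}
Every reachable supplier has reliability at least $1/n$, so we may assume $\alpha\le n$. Draw $O(n^4)$ random orders, and let $\widehat R_j(G)$ be the fraction of them in which $j$'s predecessors connect her to $p$. There are at most $n2^{n^2}$ pairs $(G,j)$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ all of them satisfy $|\widehat R_j(G)-R_j(G)|\le1/(4n)$.

Let $\psi_j=\min\{1,\frac43\alpha\widehat R_j\}$. This is always a credit rule computable in polynomial time, and the proof of Theorem \ref{t:htic} does not use its load. If the estimates are accurate, every $j\in N_\alpha$ has $\widehat R_j\ge3/(4\alpha)$ and hence full credit. By Lemma \ref{l:id}, the load is then at most $\frac43\alpha\bigl(1+\frac{2n}{4n}\bigr)=2\alpha$. Run R-HT with parameter $2\alpha$ and apply Theorems \ref{t:htic}--\ref{t:htcost}.
\end{proof}

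For every fixed $\varepsilon>0$, approximating set cover within $(1-\varepsilon)\ln m$ is $\mathcal{NP}$-hard \cite{ds}. Set cover is the case in which all suppliers are neighbours of $p$ and reserve costs are large. So the coefficient of $\ln m$ cannot be lowered unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

\section{Conclusion and Discussion}

Distant suppliers can compete on almost equal terms, without a deficit, provided that they are reliably connected to the requester. For arbitrary costs, reliability $1/\alpha$ costs a factor $\alpha$, and this factor tends to $1$ once connectivity grows faster than $\log n$. In the two models of \cite{ghl} we obtained polynomial-time mechanisms. One loses nothing against the undominated suppliers, and the other adds only $O(\alpha)$ to the set cover ratio.

Several questions remain. We proved that reliability is the exact limit on every network only within the family of Alg.~\ref{a:rvcg}. Our lower bound for general mechanisms uses paths, so we do not know whether some other mechanism achieves a constant ratio for arbitrary costs at constant connectivity. The requester also has to choose $\alpha$ in advance, and it would be useful to adapt it to the reported network. Finally, our mechanisms are not designed to resist collusion or false identities.

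\end{document}
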